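\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PT}{\widetilde{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{A Two-Thirds Law for Large Linear Programs\\ and the Limits of Local Violation Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear predict-then-optimize pipeline can be audited with one solve: the optimal basis gives an affine model of the decision, and the violation rate under Gaussian noise becomes a normal tail. This certificate, due to Birbil and Chi, is justified when the noise rarely changes the basis. We determine how far it can be extended for a Gaussian ensemble with $m$ decision variables, proportionally many constraints, and $p$ uncertain features. The certificate is asymptotically exact at noise levels $\sigma\ll m^{-3/2}$, and its largest error over violation thresholds tends to $1/2$ whenever $m^{-3/2}\ll\sigma\ll1$. The cause is a scaling law for parametric linear programs. Throughout the second range, a perturbation of size $\sigma$ moves the optimal solution by $(\kappa+o(1))\sigma^{2/3}$ for an explicit $\kappa$, and the audited quantity converges to a fractional Brownian field with Hurst index $2/3$. We deduce that, as $m\to\infty$, the best error attainable with $k$ adaptive solves, each reporting its affine piece and basis region, is $k^{-1/2-2/(3p-2)}$ up to logarithmic factors.
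\end{abstract}

\section{Introduction.}

Many operational decisions are made by passing a forecast to a linear program (LP). A grid operator predicts load and computes a cheapest dispatch, and a planner predicts demand and allocates capacity. An auditor then needs to know how often forecast error will push such a decision over a limit, for instance a cap on emissions.

Birbil and Chi \cite{BC} answer this question with a single solve. The decision is affine in the input on the region where the deployed basis remains optimal. A linear violation condition is therefore a half-space on that region, and a half-space has an explicit Gaussian mass. The error is at most the probability of leaving the region. They observe that the resulting formula is the same for an LP of any size, and they identify the treatment of several basis regions as the main open direction.

This leaves two questions.
\begin{enumerate}
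\item \emph{Range of validity.} Must the noise really stay inside one basis region? In a large LP a pivot replaces one of many active constraints, so the affine model might remain a good approximation through many pivots.
\item \emph{Value of further solves.} If the affine model fails, how much can an auditor gain over scenario generation by collecting the affine pieces of other regions?
\end{enumerate}

We answer both questions for a random pipeline with Gaussian data. Although its solution map is piecewise affine, the map is rough at every small scale larger than one basis region, with H\"older exponent $2/3$. This exponent fixes both the size of the true fluctuations and the best possible accuracy of an audit.

\paragraph{Related Work.}
The closest work is \cite{BC}. Khanpour, Talkington and Molzahn \cite{KTM} later gave an emissions exceedance bound for network dispatch, which also adds the probability of leaving the nominal region. Klatt, Munk and Zemel \cite{KMZ} obtain limit laws for the optimal solution of a fixed LP as the right-hand-side noise vanishes. Their limits allow basis changes at a degenerate vertex, but the displacement is of first order in the noise. Friedlander \cite{Fr} studies how far a randomly perturbed cost can move before the optimal vertex of a $0/1$ polytope changes. We study what happens beyond such a stability radius, when the LP grows as the noise shrinks.

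Random LPs have mostly been studied through pivot counts \cite{Bo} and optimal values \cite{St}. Our ensemble follows Todd \cite{To} in generating the data from a prescribed primal-dual pair, with the basis drawn by volume sampling \cite{DRVW}. The Kac--Rice formula \cite{AW} has been used before to locate minimizers of high-dimensional convex problems, for example in \cite{AMS}. Here we apply it to a pair of optimal bases, precisely enough that the number of exchanged constraints may diverge arbitrarily slowly. We know of no earlier derivation of the exponent $2/3$ or of a fractional Brownian limit for LP solutions.

Altmeyer \cite{Al} bounds the error of estimating occupation times, including those of fractional Brownian motion, from equally spaced observations. Our auditor is adaptive and also sees derivatives. Our lower bound starts from the bump functions used in average-case complexity \cite{Ri}. Our upper bound combines stratified sampling with the familiar idea of refining only near the failure boundary (see, e.g., \cite{EHM}).

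\medskip
Our contributions are as follows.
\begin{itemize}
\renewcommand{\labelitemi}{$\diamond$}
\item We prove a two-thirds law, with its constant, for the displacement of the optimal solution. It holds in the whole range $m^{-3/2}\ll\sigma\ll1$ (Theorem~\ref{thm:law}).
\item We show that $m^{-3/2}$ is the threshold for the one-solve certificate, and we identify the limit law of the true violation rate above it (Theorem~\ref{thm:threshold}).
\item We prove a lower bound for all adaptive audits that use $k$ solves, and we match it up to logarithmic factors (Theorem~\ref{thm:audit}).
\end{itemize}

\section{Problem Setting.}

\subsection{The Pipeline and Its Certificate.}

We use the model of \cite{BC}, with the deployed input and the deployed decision translated to zero. For $x\in\RR^p$, the decision is
\begin{equation}\label{eq:lp}
z(x):=\operatorname*{arg\,min}_{z\in\RR^m}\ c^\top z\quad\text{subject to}\quad Az\le Bx+b,
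\end{equation}
where $A\in\RR^{d\times m}$ and $B\in\RR^{d\times p}$. We set $z(x)=0$ if the LP is infeasible, an event that will have vanishing probability. For $X\sim\CN(0,\sigma^2\Id_p)$, the violation rate at threshold $\gamma$ is
\[
\nu(\gamma):=P_X\bigl(w^\top z(X)\ge\gamma\bigr).
\]
Let $I$ be the optimal basis at $x=0$, and let $\CX_0$ be the region where it stays optimal. On $\CX_0$ we have $z(x)=C_0x$ with $C_0=A_I^{-1}B_I$. With $a=C_0^\top w$, the certificate of \cite{BC} and its error bound are
\begin{equation}\label{eq:cert}
\hat\nu(\gamma):=\Phi\Bigl(-\frac{\gamma}{\sigma\|a\|}\Bigr),\qquad
|\nu(\gamma)-\hat\nu(\gamma)|\le P_X(X\notin\CX_0).
\end{equation}
Here $\Phi$ is the standard normal distribution function, and $\phi$ will denote its density.

\subsection{A Random Pipeline.}

Put $J=d-m$. We let $m\to\infty$ with $p$ fixed and $J/m\to\beta\in(0,\infty)$. The pipeline is drawn as follows.
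\begin{enumerate}
\item The entries of $A$, $B$ and $w$ are independent standard normals.
\item An $m$-element set $I$ is drawn with probability $\det(A_I)^2/\det(A^\top A)$.
\item The slacks $s_i$, $i\notin I$, and the prices $y_i$, $i\in I$, are independent exponentials of mean one. The other entries of $s,y\in\RR^d$ are zero.
\item We set $b=s$ and $c=-A^\top y$.
\end{enumerate}
By complementary slackness, $z=0$ is the unique optimum at $x=0$, and it is non-degenerate, as \cite{BC} requires. The vector $y$ is dual feasible for every $x$, so \eqref{eq:lp} is never unbounded. The weight $\det(A_I)^2$ is the Jacobian of the map from primal-dual solutions to data $(b,c)$, and it favors bases that are far from singular.

We write $\PP$ for this law, so that $\nu$ and $\hat\nu$ are random variables under $\PP$. The symbols $\cc$ and $\CC$ denote positive constants that do not depend on $m$ and may change from line to line.

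Two auxiliary laws are convenient. Under $\PP^\circ$, the set $I$ is uniform and independent of $A$. The law $\PT$ has density $\det(A_I)^2/m!$ with respect to $\PP^\circ$. Equivalently, it has density $Z=\det(A^\top A)/\EE\det(A^\top A)$ with respect to $\PP$.

A Gaussian Gram determinant is a product of independent $\chi^2$ variables. Hence a standard Gaussian $j\times j$ matrix $G_j$ satisfies $\EE\det(G_j)^4=j!(j+2)!/2$, and $\EE Z^{-1}=d(d-1)/(J(J-1))$. By Cauchy--Schwarz, every event $E$ satisfies
\begin{equation}\label{eq:transfer}
\PP(E)^2\le\CC\,\PT(E),\qquad \PT(E)^2\le(m+2)^2\,\PP^\circ(E).
\end{equation}
In particular, it suffices to prove convergence in probability under $\PT$.

\begin{assumption}[Small noise beyond one region]\label{ass:noise}
The noise level satisfies $\sigma\to0$ and $\sigma m^{3/2}\to\infty$.
\end{assumption}

\section{Optimal-Solution Geometry.}

For a fixed input $x$, write $h=\|x\|$, and let $F_x$ be the event that \eqref{eq:lp} is feasible. On $F_x$, let $I'$, $s'$ and $y'$ be the optimal basis, slacks and prices at $x$. Define
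\[
\tau:=\bigl(h^2+\|z(x)\|^2\bigr)^{1/2},\qquad
\ell_x:=\sum_{i=1}^d(s_i'+y_i'-s_i-y_i),\qquad
\kappa:=\Bigl(\frac{3\sqrt{2\pi}}{2\beta}\Bigr)^{1/3}.
\]

A heuristic count suggests the exponent. A move of length $\tau$ exchanges about $m\tau$ constraints, each with a slack and a price of order $\tau$. Thus $y^\top s'+y'^\top s$ should be of order $m\tau^3$. This quantity equals $-(y'-y)^\top Bx$, a second difference of the optimal value, which should be of order $mh^2$. The rest of this section proves that $\tau\sim\kappa h^{2/3}$, without using this count.

\subsection{The Deployed Basis.}

For $\rho>0$, let $\varpi(\rho):=\int_0^\infty\rho e^{-\rho\alpha}\Phi(-\alpha)\,d\alpha$. This is the probability that a standard normal exceeds an independent exponential of rate $\rho$. It is increasing, at most $\rho/\sqrt{2\pi}$, and comparable to $\bar\rho:=\min(\rho,1)$.

\begin{lemma}[Basis region]\label{lem:basis}
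Under $\PT$, the variable $\|C_0x\|^2$ has the law of $h^2\chi_m^2/\chi_3^2$, with independent numerator and denominator. Moreover,
\[
\PT(x\in\CX_0\mid C_0x)=\Bigl(1-\varpi\bigl(\sqrt{h^2+\|C_0x\|^2}\bigr)\Bigr)^J .
\]
\end{lemma}

\begin{proof}
The law of $A_I$ is invariant under left rotations. Hence $\|C_0x\|^2$ has the law of $h^2\chi^2_m\|A_I^{-1}e_m\|^2$. The quantity $\|A_I^{-1}e_m\|^{-2}$ is the squared distance from the last row to the span of the others. For a Gaussian matrix it is the $\chi_1^2$ factor in the Gram--Schmidt factorization of $\det(A_I)^2$, and weighting by $\det(A_I)^2$ turns it into a $\chi_3^2$ variable.

Given $I$ and $C_0x$, the slacks $s_i+B_ix-A_iC_0x$, $i\notin I$, are independent. Each is an exponential plus a centered normal of variance $h^2+\|C_0x\|^2$. This gives the second claim.
\end{proof}

We also need a crude bound, which is proved in the Appendix.

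\begin{lemma}[Feasibility]\label{lem:crude}
If $h\to0$, then $\PT(F_x,\ \|z(x)\|\le m^{10})\to1$.
\end{lemma}

\subsection{Moving the Deployed Input.}

Call $\omega=(A,B,I,s,y)$ the \emph{state}. On $F_x$, put $T_x\omega=(A,B,I',s',y')$. The pipeline with state $T_x\omega$ has the solution map $x'\mapsto z(x+x')-z(x)$ wherever it is feasible.

\begin{lemma}[Approximate stationarity]\label{lem:shift}
Almost surely on $F_x$, the optimum at $x$ is primal and dual non-degenerate. For every set $E$ of states and every $L\in\RR$,
\[
\PT(F_x,\ \ell_x\le L,\ T_x\omega\in E)\le e^L\,\PT(E).
\]
\end{lemma}

\begin{proof}
Fix $A$ and $B$, and let $\Pi$ be the orthogonal projection onto $\ker A^\top$. Consider the map
\[
\Theta(I,s,y)=(\Pi s,-A^\top y)\in\ker A^\top\times\RR^m .
\]
It is injective, because a primal and dual non-degenerate optimum is unique. On the piece indexed by $I$, its Jacobian is $\det(A_I)^2/\det(A^\top A)^{1/2}$. Thus $\mu:=\sum_I\det(A_I)^2\,ds_{I^c}\,dy_I$ is a constant multiple of the pullback of Lebesgue measure.

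Changing the input translates $\Theta$ by $(\Pi Bx,0)$. Degenerate data lie in finitely many hyperplanes, which proves the first claim. It also follows that $T_x$ is injective and preserves $\mu$ on its domain. Given $A$ and $B$, the law $\PT$ has density proportional to $\exp(-\sum_i(s_i+y_i))$ with respect to $\mu$. The density at $\omega$ is $e^{\ell_x}$ times the density at $T_x\omega$, and the inequality follows.
\end{proof}

\subsection{Comparison with Independent Rows.}

We compare the new optimum with a model in which the rows move independently. For parameters $\tau>h$ and $r>0$, draw $(I,s,y)$ as under $\PP^\circ$, together with an independent $\xi\sim\CN(0,\Id_d)$. Set
\[
u=\frac yr-\frac s\tau,\qquad u'=u+\xi,\qquad I'=\{i:u_i'>0\},\qquad y'=ru'_+,\qquad s'=\tau u'_- ,
\]
where $u'_\pm=\max(\pm u',0)$. We write $\EE^*$ for expectation in this model. Row $i$ \emph{crosses} if $i\in I\triangle I'$, in which case $|\xi_i|=|u_i|+|u_i'|$. Define $K_+=|I'\setminus I|$, $K_-=|I\setminus I'|$, and
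\begin{gather*}
Q=\sum_{i\in I\triangle I'}|u_iu_i'|,\qquad U=\sum_{i\in I\setminus I'}u_i^2,\qquad V=\sum_{i\in I\triangle I'}\xi_i^2,\\
\Lambda=\frac{mh^2}{\tau^2}<m,\qquad
\Psi=Q-\frac\Lambda2-\Bigl(1-\frac\Lambda m\Bigr)\frac{Q^2}{2\Lambda}.
\end{gather*}

\begin{lemma}[Comparison]\label{lem:compare}
Let $h>0$ and $m\ge2$. For every measurable set $E$ of values of $(\tau,s,y,s',y')$,
\[
\PT(F_x,\ I'\ne I,\ E)\le\CC\int_h^\infty\!\!\int_0^\infty\Lambda^{-1/2}\,
\EE^*\Bigl[\one_E\,\one_{\{K_+=K_-\}}\,UV(V+\Lambda)^2e^{\Psi}\Bigr]\frac{dr}{r}\frac{d\tau}{\tau},
\]
where $\CC$ is an absolute constant.
\end{lemma}

\begin{proof}
We use the weighted Kac--Rice formula \cite[Theorems 6.2 and 6.4]{AW}. Let $\mathcal F$ be a $C^1$ Gaussian field from an open subset of $\RR^j$ to $\RR^j$. Suppose that it has a density $p_\zeta$ at each point $\zeta$ and almost surely has no singular zero. Let $Y\ge0$ be a continuous function of a vector that is jointly Gaussian with $\mathcal F$. Then, for Borel sets $\mathcal D$,
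\[
\EE\bigl[Y\,\#\{\zeta\in\mathcal D:\mathcal F(\zeta)=0\}\bigr]
=\int_{\mathcal D}\EE\bigl[Y|\det\mathcal F'(\zeta)|\bigm|\mathcal F(\zeta)=0\bigr]\,p_\zeta(0)\,d\zeta .
\]

Work under $\PP^\circ$. Fix $(I,s,y)$ and an $m$-element set $I'\ne I$. This set is the optimal basis at $x$ exactly when
\[
\mathcal F(z,s',y')=\bigl(Az-Bx+v,\ A^\top q\bigr),\qquad v:=s'-s,\quad q:=y'-y,
\]
has a zero. Here $s'$ ranges over vectors that are positive off $I'$ and zero on $I'$, and $y'$ over vectors that are positive on $I'$ and zero off $I'$. In particular $q\ne0$. The absolute Jacobian is $\det(A_{I'})^2$. We take $Y=\det(A_I)^2/m!$, so that the left side of the formula is a $\PT$-probability.

\emph{Step 1: the density.} Put $\Delta=\|z\|$ and $f=Az/\Delta$. The vector $Bx-Az$ has law $\CN(0,\tau^2\Id_d)$. Given that it equals $v$,
\begin{equation}\label{eq:f}
f\sim\CN\bigl(-\Delta v/\tau^2,\ (h/\tau)^2\Id_d\bigr).
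\end{equation}
In an orthonormal basis of $\RR^m$ starting with $z/\Delta$, the other $m-1$ columns of $A$ remain independent standard Gaussians. Therefore $\mathcal F$ has a density, and its value at zero is
\begin{equation}\label{eq:density}
(2\pi\tau^2)^{-d/2}e^{-\|v\|^2/(2\tau^2)}\,(2\pi\|q\|^2)^{-m/2}\,\frac\tau h
\exp\Bigl(-\frac{\Delta^2(v^\top q)^2}{2\tau^2h^2\|q\|^2}\Bigr).
\end{equation}

\emph{Step 2: the determinants.} Conditioning further on $A^\top q=0$ projects each column, including \eqref{eq:f}, onto $q^\perp$. Let $D\in\{I,I'\}$. Restricted to $D$, the last $m-1$ columns have covariance $\Sigma_D=\Id_m-q_Dq_D^\top/\|q\|^2$. Given $f$, the variable $\det(A_D)^2$ thus has the law of $\det(G_{m-1})^2$ multiplied by
\[
\det(\Sigma_D)\,f_D^\top\Sigma_D^{-1}f_D
=\frac{\|q_{D^c}\|^2\|f_D\|^2+(q_D^\top f_D)^2}{\|q\|^2}
\le\frac{\|q_{D^c}\|^2\,\|f_{I\cup I'}\|^2}{\|q\|^2}.
\]
The inequality uses $q_D^\top f_D=-q_{D^c}^\top f_{D^c}$ and the fact that $q$ is supported on $I\cup I'$. By the same fact, the projection does not increase $\|f_{I\cup I'}\|$. Since $|I\cup I'|\le2m$, \eqref{eq:f} gives
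\[
\EE\|f_{I\cup I'}\|^4\le\CC\bigl(\|v_{I\cup I'}\|^2/\tau^2+\Lambda\bigr)^2 .
\]
Now apply Cauchy--Schwarz conditionally on $f$, and use $\EE\det(G_{m-1})^4\le(m!)^2$. This yields
\begin{equation}\label{eq:dets}
\EE\bigl[Y\det(A_{I'})^2\bigm|\mathcal F=0\bigr]
\le\CC\,m!\,\frac{\|y_{I\setminus I'}\|^2\,\|y'_{I'\setminus I}\|^2}{\|q\|^4}
\Bigl(\frac{\|v_{I\cup I'}\|^2}{\tau^2}+\Lambda\Bigr)^2 .
\end{equation}

\emph{Step 3: change of variables.} We multiply \eqref{eq:density} by \eqref{eq:dets} and integrate. The direction of $z$ integrates out, so that $dz$ becomes
\[
\frac{2\pi^{m/2}}{\Gamma(m/2)}\,\tau^m\Bigl(1-\frac\Lambda m\Bigr)^{m/2-1}\frac{d\tau}\tau,
\qquad\text{where}\quad\Bigl(1-\frac\Lambda m\Bigr)^{m/2-1}\le e^{1-\Lambda/2}.
\]
The probability that $\chi^2_{m+4}\le m$ is bounded away from zero. Consequently,
\[
\|q\|^{-m-4}\le\frac{\CC}{2^{m/2+1}\Gamma(m/2+2)}\int_0^\infty r^{-m-4}e^{-\|q\|^2/(2r^2)}\,\one_{\{\|q\|^2\le mr^2\}}\frac{dr}r .
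\]
Apart from $(2\pi)^{-d/2}$ and absolute constants, the numerical factors multiply to
\[
\frac{m!}{2^m\,\Gamma(m/2)\,\Gamma(m/2+2)}\le\frac{\CC}{\sqrt m}.
\]
Together with the factor $\tau/h$, this gives $\CC\Lambda^{-1/2}$.

For fixed $\tau$ and $r$, substitute $u'=y'/r-s'/\tau$, so that $ds'\,dy'=\tau^{d-m}r^m\,du'$. Complementarity gives $v^\top q=-\tau rQ$, and hence
\[
\|v\|^2/\tau^2+\|q\|^2/r^2=\|u'-u\|^2-2Q .
\]
The Gaussian factors therefore become $e^Q$ times the standard normal density of $\xi=u'-u$. When $\|q\|^2\le mr^2$, the last exponential in \eqref{eq:density} is at most $\exp(-(1-\Lambda/m)Q^2/(2\Lambda))$. Finally,
\[
\|y_{I\setminus I'}\|^2=r^2U,\qquad\|y'_{I'\setminus I}\|^2\le r^2V,\qquad\|v_{I\cup I'}\|^2\le\tau^2V .
\]
All remaining powers of $\tau$ and $r$ cancel. Summing over $I'$ amounts to integrating over the orthants with $K_+=K_-\ge1$. Averaging over $(I,s,y)$ completes the proof.
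\end{proof}

No power of $m$ is left in front of the integral. This is what allows the next lemma to reach the scale $m^{-3/2}$ without a logarithmic loss.

\subsection{The Two-Thirds Law.}

\begin{lemma}[Concentration]\label{lem:conc}
Suppose that $h\to0$ and $n:=mh^{2/3}\to\infty$. For $\eta>0$, let
\[
E_\eta=\Bigl\{\Bigl|\frac{\tau}{\kappa h^{2/3}}-1\Bigr|>\eta\Bigr\}\cup\{\ell_x>\eta n\}.
\]
There is $\cc>0$ such that $\PT(F_x,\ \tau\le m^{11},\ E_\eta)\le e^{-\cc n}$ for all large $m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basis},
\[
\PT(x\in\CX_0)\le P(\chi_3^2>h^{2/3}\chi_m^2)+e^{-J\varpi(h^{2/3})}\le e^{-\cc n}.
\]
It remains to bound the integral in Lemma~\ref{lem:compare}. Put $N=m\bar\tau+m\bar r+\Lambda$. Then $n\le N\le3m$, as one sees by comparing $\tau$ with $h^{2/3}$.

\emph{Step 1: single rows.} Given $I$, the rows of the comparison model are independent. The variable $|u_i|$ is exponential with rate $\rho=\tau$ for $i\notin I$ and rate $\rho=r$ for $i\in I$. On a crossing, $(\alpha,\alpha')=(|u_i|,|u_i'|)$ has sub-probability density $\rho e^{-\rho\alpha}\phi(\alpha+\alpha')$. A row therefore crosses with probability $\varpi(\rho)$, and
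\begin{equation}\label{eq:row}
\EE^*\bigl[\one_{\rm cross}\,e^{2\xi_i^2/5}\bigr]\le\CC\bar\rho,\qquad \alpha\alpha'\le\xi_i^2/4 .
\end{equation}
As $\rho\to0$, dominated convergence gives
\begin{equation}\label{eq:means}
\varpi(\rho)\sim\frac{\rho}{\sqrt{2\pi}},\qquad
\EE^*[\one_{\rm cross}\,\alpha\alpha']\sim\rho\int_0^\infty\frac{\theta^3}6\phi(\theta)\,d\theta=\frac{\rho}{3\sqrt{2\pi}} .
\end{equation}
Each of $K_\pm$, $Q$, $V$ and $\sum_{I\triangle I'}|\xi_i|$ is a sum of independent terms bounded by $(1+\xi_i^2)\one_{\rm cross}$. By \eqref{eq:row}, each has mean $O(N)$ and centered logarithmic moment generating function at most $\CC\lambda^2N$ for $|\lambda|\le1/5$. In particular, each deviates from its mean by $\varepsilon N$ with probability at most $2e^{-\cc(\varepsilon)N}$.

\emph{Step 2: a uniform bound.} We claim that for large $m$, uniformly in $\tau>h$ and $r>0$,
\begin{equation}\label{eq:M}
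M:=\EE^*\bigl[\one_{E_\eta}\one_{\{K_+=K_-\}}e^{3\Psi/2}\bigr]\le e^{-\cc N}.
\end{equation}
If not, there are parameters $(\tau,r)$ along a subsequence with $M\ge e^{-o(N)}$. We may assume that $\Lambda/m$ and $\bar\tau$ converge.

Suppose first that $\lim\Lambda/m>0$. Then $\tau=O(h)\to0$. Use $\Psi\le Q-\Lambda/2$, and bound $\one_{\{K_+=K_-\}}$ by $\tau^{(K_--K_+)/2}$. The expectation now factors over the rows, and \eqref{eq:row} gives
\[
M\le e^{-3\Lambda/4}(1+\CC\sqrt\tau)^d\le e^{-\cc m},
\]
a contradiction.

Hence $\Lambda=o(m)$. With $\Lambda'=\Lambda/(1-\Lambda/m)=\Lambda+o(N)$, we have
\begin{equation}\label{eq:square}
\Psi=\frac{\Lambda'-\Lambda}2-\frac{(Q-\Lambda')^2}{2\Lambda'}\le o(N).
\end{equation}
Events of probability exponentially small in $N$ therefore make exponentially small contributions to $M$.

Suppose next that $\lim\bar\tau>0$. A row $i\notin I$ with $s_i\in[\bar\tau,2\bar\tau]$ and $\xi_i\ge3$ crosses and adds at least $\bar\tau/\tau$ to $Q$. Thus $Q\ge\cc m/\tau$ outside an event of probability $e^{-\cc m}$. Since $\Lambda'\le2mh^2/\tau^2=o(m/\tau)$, \eqref{eq:square} then gives $\Psi\le-\cc m/h^2$. This is again a contradiction.

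Hence $\tau\to0$. Step 1 and \eqref{eq:square} force
\[
\EE^*K_+-\EE^*K_-=o(N),\qquad\EE^*Q-\Lambda=o(N),
\]
since a gap of $\varepsilon N$ in either relation makes $M$ exponentially small in $N$. The first relation reads $m\varpi(r)=J\varpi(\tau)+o(N)$. It implies $r\to0$, and then $mr=J\tau+o(N)$. By \eqref{eq:means}, the second relation becomes
\[
\frac{mh^2}{\tau^2}=\frac{2J\tau}{3\sqrt{2\pi}}+o(N).
\]
These relations show that $N\asymp m\tau$, and then that $\tau^3\sim\kappa^3h^2$. In particular, $r\asymp\tau\asymp n/m$ and $N\asymp n=o(m)$.

For large $m$, the event $E_\eta$ thus reduces to $\{\ell_x>\eta n\}$. Checking each row gives
\[
\ell_x\le\Bigl(r\sum_{i\in I}\xi_i-\tau\sum_{i\notin I}\xi_i\Bigr)+(\tau+r)\sum_{i\in I\triangle I'}|\xi_i| .
\]
The first term is a centered normal with variance $O(n^2/m)$, so it exceeds $\eta n/2$ with probability at most $e^{-\cc m}$. The second exceeds $\eta n/2$ only if its sum exceeds $\cc m$. By Step 1, this has probability at most $e^{\CC N-\cc m}$. Hence $M\le e^{-\cc m}$, and this last contradiction proves \eqref{eq:M}.

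\emph{Step 3: integration.} By H\"older's inequality, Step 1 and \eqref{eq:M}, the expectation in Lemma~\ref{lem:compare} is at most
\[
\CC\,\|U\|_{L^6}\,N^3M^{2/3}\le\CC\,\|U\|_{L^6}\,e^{-\cc n}e^{-\cc m\bar\tau}e^{-\cc m\bar r}.
\]
For $r\le1$, use $U\le\sum_{I\setminus I'}\xi_i^2$ and expand the sixth power. By \eqref{eq:row}, $\|U\|_{L^6}\le\CC((mr)^{1/6}+mr)$. For $r\ge1$, the bound $U\le\|y\|^2/r^2$ gives $\|U\|_{L^6}\le\CC m/r^2$. Hence $\int_0^\infty\|U\|_{L^6}e^{-\cc m\bar r}\,dr/r\le\CC$.

Finally, $\Lambda^{-1/2}=m\tau/n^{3/2}\le m\tau$ and $\int_0^{m^{11}}me^{-\cc m\bar\tau}\,d\tau\le\CC$. The integral over $\tau\le m^{11}$ is therefore at most $\CC e^{-\cc n}$.
\end{proof}

\begin{theorem}[Two-thirds law]\label{thm:law}
Under Assumption~\ref{ass:noise}, for all fixed $x,x'\in\RR^p$,
\[
\frac{\|z(\sigma x')-z(\sigma x)\|}{\sigma^{2/3}}\longrightarrow\kappa\,\|x'-x\|^{2/3}\qquad\text{in probability.}
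\]
\end{theorem}

\begin{proof}
Let $x\ne x'$, $h=\sigma\|x'-x\|$ and $\eta>0$. Since $h=o(h^{2/3})$, Lemmas~\ref{lem:crude} and~\ref{lem:conc} settle the case $x=0$.

For $x\ne0$, let $E$ be the set of states whose LP at input $\sigma(x'-x)$ is feasible, with $\tau\le m^{11}$ and $|\tau/(\kappa h^{2/3})-1|>\eta$. Lemma~\ref{lem:conc} gives $\PT(E)\le\exp(-2\cc_0m\sigma^{2/3})$ for some $\cc_0>0$. Apply Lemmas~\ref{lem:crude} and~\ref{lem:conc} at $\sigma x$, with a sufficiently small tolerance. They show that $\ell_{\sigma x}\le\cc_0m\sigma^{2/3}$ with probability tending to one. Lemma~\ref{lem:shift} now gives $\PT(F_{\sigma x},\ T_{\sigma x}\omega\in E)\to0$.

By Lemma~\ref{lem:crude}, with probability tending to one, both inputs are feasible and $\|z(\sigma x')-z(\sigma x)\|\le2m^{10}$. In that case, $T_{\sigma x}\omega\notin E$ means that $(h^2+\|z(\sigma x')-z(\sigma x)\|^2)^{1/2}$ is within a factor $1\pm\eta$ of $\kappa h^{2/3}$. The theorem follows from \eqref{eq:transfer}.
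\end{proof}

\section{Violation Characterization.}

Put $H=2/3$. Let $W$ be L\'evy's fractional Brownian field on $\RR^p$, that is, the continuous centered Gaussian field with $W(0)=0$ and $\EE(W(x)-W(x'))^2=\|x-x'\|^{2H}$. Let $\mathsf G$ be the standard Gaussian measure on $\RR^p$. Define
\[
W_m(x):=\frac{w^\top z(\sigma x)}{\kappa\sigma^{2/3}},\qquad
\gamma_t:=t\kappa\sigma^{2/3},\qquad
\nu_\infty(t):=\mathsf G\{x:W(x)\ge t\}.
\]

\begin{theorem}[Threshold for the certificate]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] If $\sigma m^{3/2}\to0$, then $\sup_\gamma|\nu(\gamma)-\hat\nu(\gamma)|\to0$ in probability.
\item[(ii)] Under Assumption~\ref{ass:noise}, the finite-dimensional distributions of $W_m$ converge to those of $W$. For each fixed $t$, the rate $\nu(\gamma_t)$ converges jointly with them to $\nu_\infty(t)$.
\item[(iii)] Under Assumption~\ref{ass:noise}, $\hat\nu(\gamma_t)\to1/2$ for every fixed $t$, and $\sup_\gamma|\nu(\gamma)-\hat\nu(\gamma)|\to1/2$, both in probability.
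\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:basis}, the $\PT$-mean of $P_X(X\notin\CX_0)$ is at most
\[
\EE\min\bigl\{1,\ J\sigma\chi_p\,(1+\chi_m^2/\chi_3^2)^{1/2}\bigr\}\longrightarrow0 .
\]
Now use \eqref{eq:cert} and \eqref{eq:transfer}.

(ii) The vector $w$ is independent of the LP. Given the LP, the field $W_m$ is therefore centered Gaussian, with $W_m(0)=0$. By Theorem~\ref{thm:law} and polarization, its covariances converge in probability to those of $W$. This proves the first claim.

Let $X_1,\dots,X_L$ be independent draws from $\mathsf G$. The rate $\nu(\gamma_t)$ is within $L^{-1/2}$, in root mean square, of
\begin{equation}\label{eq:empirical}
\nu_L:=\frac1L\sum_{j=1}^L\one\{W_m(X_j)\ge t\}.
\end{equation}
The same approximation holds for $\nu_\infty(t)$ with $W$ in place of $W_m$. Since $W(X_j)\ne t$ almost surely, letting $m\to\infty$ and then $L\to\infty$ proves the joint convergence.

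(iii) We have $\|a\|\ge|w^\top C_0e_1|$. By Lemma~\ref{lem:basis} and \eqref{eq:transfer}, $\|a\|/\sqrt m$ is bounded away from zero in probability. Therefore
\[
\frac{\gamma_t}{\sigma\|a\|}=\frac{t\kappa}{(\sigma m^{3/2})^{1/3}}\cdot\frac{\sqrt m}{\|a\|}\longrightarrow0,
\]
so $\hat\nu(\gamma_t)\to1/2$. By (ii), for large fixed $T$ and large $m$, the rate $\nu(\gamma_T)$ is close to zero and $\nu(\gamma_{-T})$ is close to one, with probability close to one. Both $\nu$ and $\hat\nu$ are non-increasing with values in $[0,1]$. The supremum of their difference therefore tends to $1/2$.
\end{proof}

If $t\to\infty$ slowly enough, the true violation rate tends to zero while the certificate tends to $1/2$. The direct sampler of \cite{BC} then fails as well. It draws from a half-space of mass $\hat\nu$, so a draw violates with probability at most $\nu/\hat\nu\to0$. Its total-variation distance from the violation distribution thus tends to one whenever that distribution is defined.

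\section{Hardness of Auditing with Many Solves.}

We now allow the auditor to explore other regions. An \emph{audit} is a randomized procedure that knows the ensemble and $(\sigma,\gamma,w,B,b,c)$, and has access to $A$ only through the solver. It chooses inputs adaptively. At each input, the solver either reports infeasibility or returns the decision, slacks, prices, optimal basis, affine piece and entire basis region. Ties are broken by a fixed order on bases.

Let $e_m(k)$ be the infimum of the root-mean-square error in estimating $\nu(\gamma_t)$, over audits that use at most $k$ solves in expectation. Scenario generation gives $e_m(k)\le k^{-1/2}$.

The lower bound rests on the following property of the limit field, which is proved in the Appendix. It allows arbitrary linear measurements, and so it covers the slopes that the solver reports.

\begin{lemma}[Linear measurements]\label{lem:linear}
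Let $\bar w$ be a vector that is jointly Gaussian with $W$. Consider a randomized estimator of $\nu_\infty(t)$ that makes a bounded number of adaptively chosen linear measurements of $\bar w$, and let $k$ be their expected number. For every $\delta\in\{1,\frac12,\frac13,\dots\}$, its mean squared error is at least $\delta^{2p}(\cc\,\delta^{H-p}-\CC k)$. The constants depend only on $p$ and $t$.
\end{lemma}

\begin{theorem}[Optimal audit error]\label{thm:audit}
Fix $t\in\RR$. Under Assumption~\ref{ass:noise}, for every integer $k\ge3$,
\[
\cc\,k^{-\frac12-\frac2{3p-2}}\le\liminf_{m\to\infty}e_m(k)\le\limsup_{m\to\infty}e_m(k)\le\CC\,k^{-\frac12-\frac2{3p-2}}(\log k)^{\CC}.
\]
The constants depend only on $p$ and $t$. The upper bound uses only the values $w^\top z(x)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} We may assume that estimates lie in $[0,1]$. Stopping the audit after $\lceil k/\varepsilon\rceil$ solves adds at most $\varepsilon$ to its mean squared error. We convert the stopped audit into an estimator covered by Lemma~\ref{lem:linear}.

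First, the ensemble is invariant under rotations of the decision space. We may therefore write $A=\bar AO^\top$, where $(\bar A,B,I,s,y)$ is a state with law $\PP$ and $O$ is an independent uniform orthogonal matrix. Reveal this state to the auditor. It determines all slacks, prices, bases and regions, and a solution map $\bar z$ with $z=O\bar z$. Thus $w^\top z(x)=\bar w^\top\bar z(x)$, where $\bar w=O^\top w$ is standard Gaussian and independent of $O$ and the state.

The auditor's remaining information consists of $w=O\bar w$ and images $Ov_1,Ov_2,\dots$ of vectors that it already knows. There is one such vector for $c$, and there are $p+1$ for each affine piece. Given $\bar w$ and the past, each new image is uniform among vectors with the prescribed norm and inner products with earlier images. The whole interaction can therefore be simulated from $\|\bar w\|$ and the measurements $v_j^\top\bar w$.

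Second, we remove the knowledge of $\|\bar w\|$. Replace the target by $\nu_L$ from \eqref{eq:empirical}, at a cost of at most $L^{-1/2}$ in root mean square. The estimate and $\nu_L$ then depend on $\bar w$ only through its norm and a bounded number of adaptively chosen orthonormal coordinates. Given the norm, these are distributed as the first coordinates of a uniform point on a sphere of radius $(1+o_{\PP}(1))\sqrt m$. Any fixed number of such coordinates converge in total variation to independent standard normals \cite{DF}. Giving the auditor an independent copy of the norm therefore changes its error and its expected cost by $o(1)$.

Third, condition on the state and on $X_1,\dots,X_L$. Write $(W_m(X_j))_j=\Gamma_m^{1/2}\zeta$, where $\Gamma_m$ is the covariance matrix and $\zeta$ consists of $L$ orthonormal coordinates of $\bar w$. By Theorem~\ref{thm:law}, $\Gamma_m$ converges in probability to the corresponding covariance matrix $\Gamma$ of $W$. Define $(W(X_j))_j=\Gamma^{1/2}\zeta$, and extend $W$ to $\RR^p$ by its conditional Gaussian law, using independent noise.

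Under the conditioning, $W$ is a fractional Brownian field that is jointly Gaussian with $\bar w$. In particular, it is independent of the $X_j$. Also, $W(X_j)-W_m(X_j)\to0$ in probability. Hence $\nu_L$ is within $L^{-1/2}+o(1)$ of $\nu_\infty(t)$ in root mean square.

The resulting estimator makes at most $(p+1)k+1+o(1)$ measurements in expectation. The bound of Lemma~\ref{lem:linear} is affine in this number, so it can be averaged over the conditioning. Letting $m\to\infty$, then $L\to\infty$ and $\varepsilon\to0$, we obtain
\[
\liminf_{m\to\infty}e_m(k)^2\ge\delta^{2p}(\cc\,\delta^{H-p}-\CC k).
\]
Choose $\delta^{H-p}$ comparable to a sufficiently large multiple of $k$. The right side is then at least $\cc k^{-(p+H)/(p-H)}$, and $(p+H)/(p-H)=1+4/(3p-2)$.

\emph{Upper bound.} Let $\delta=2^{-j}$, and tile $[-j,j]^p$ by unit cubes. At levels $i=0,\dots,j$, evaluate the field at the center of each remaining cube of side $2^{-i}$. If the value differs from $t$ by more than $j2^{-iH}$, classify the whole cube according to its center. Otherwise call the cube undecided, and split it into $2^p$ cubes if $i<j$. In each undecided cube of level $j$, draw one point from the restriction of $\mathsf G$ and classify the cube according to that point. Return the total $\mathsf G$-mass of the cubes classified as violating.

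We first run this procedure on $W$. By self-similarity and Gaussian concentration, the oscillation of $W$ on a cube of level $i$ exceeds $j2^{-iH}$ with probability at most $\CC e^{-\cc j^2}$. By a union bound, the probability that this happens for any cube is $O(\delta^{2p})$. The $\mathsf G$-mass outside $[-j,j]^p$ is also $O(\delta^{2p})$.

A cube of level $i$ with center $x$ is undecided with probability at most $j2^{-iH}\|x\|^{-H}$. Since $H<p$, the expected number of such cubes is at most $\CC j^{p+1}2^{i(p-H)}$. The expected cost is therefore at most $k_j:=\CC j^{p+1}\delta^{H-p}$. Given $W$, the final draws contribute independent, centered errors of size at most $\delta^p$. The mean squared error is thus $O(k_j\delta^{2p})$.

For fixed $j$, the procedure depends only on the values at finitely many centers and at random points that can be drawn in advance. Ties have probability zero for $W$. By Theorem~\ref{thm:threshold}(ii), the cost and the error on $W_m$ converge to those on $W$. Taking the largest $j$ with $k_j<k$ proves the bound for large $k$. Smaller $k$ are covered by increasing the constant.
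\end{proof}

\section{Discussion.}

\paragraph{What program size costs.}
Our results are consistent with the propositions of \cite{BC}, whose small-perturbation assumption fails under Assumption~\ref{ass:noise}. They show that, for this ensemble, the assumption marks the true range of the formula. The size of the LP leaves the form of the certificate unchanged, but it limits the admissible noise to order $m^{-3/2}$. For $m=10^4$, this scale is one millionth of a typical slack.

\paragraph{What further solves buy.}
Up to logarithmic factors, the optimal error is $k^{-5/2}$ for one feature, $k^{-1}$ for two, and $k^{-4/7}$ for ten. The exponent approaches that of scenario generation as $p$ grows. The upper bound ignores bases, slopes and regions. Collecting and combining per-region certificates therefore cannot improve the exponent on this ensemble.

\paragraph{What is not proved.}
We treat one dense ensemble, and we make no claim for structured programs such as merit-order dispatch. The critical window $\sigma\asymp m^{-3/2}$ is not described. In Theorem~\ref{thm:audit}, the budget $k$ and the margin $t$ are fixed as $m\to\infty$. Budgets that grow with $m$, and relative error for vanishing violation rates, would require quantitative versions of the limit theorem.

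\section{Conclusion.}

For the large Gaussian pipelines studied here, the one-solve certificate holds below the noise level $m^{-3/2}$ and fails for every vanishing noise level above it. In the second range the optimal solution obeys a two-thirds law, and the violation rate converges to the mass of an excursion set of a fractional Brownian field. This limit determines, up to logarithmic factors, how much any adaptive audit can gain over scenario generation.

\appendix
\begin{center}\textbf{\large APPENDIX}\end{center}

\noindent\textbf{Proof of Lemma~\ref{lem:crude}.}
By \eqref{eq:transfer}, it suffices to obtain failure probability $O(m^{-3})$ under $\PP^\circ$. Put $R=\min(1,1/(10\beta))$.

\emph{A feasible point.} We use Gordon's comparison inequality in the form of \cite[Theorem 3]{TOH}. Let $\lambda$ range over a compact set of unit vectors, let $\psi$ be continuous, and let $g\in\RR^m$ and $\xi\in\RR^d$ be independent standard Gaussians. Then
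\[
P\Bigl(\min_\lambda\{\|A^\top\lambda\|+\psi(\lambda)\}<\theta\Bigr)
\le2P\Bigl(\min_\lambda\{\|g\|-\xi^\top\lambda+\psi(\lambda)\}\le\theta\Bigr).
\]
Take all unit vectors $\lambda\ge0$ and $\psi(\lambda)=s^\top\lambda/R$, conditionally on $s$. The second minimum is at least $\|g\|-\|(\xi-s/R)_+\|$. Given $I$, the variable $\|(\xi-s/R)_+\|^2$ is a sum of independent subexponential terms. Its mean is at most $m/2+JR\le0.61m$ for large $m$. The second minimum therefore exceeds $\sqrt m/10$ with probability $1-e^{-\cc m}$.

Since $h\to0$, with probability $1-e^{-\cc m}$ we have
\[
R\|A^\top\lambda\|+s^\top\lambda\ge R\sqrt m/10\ge\|Bx\|\qquad\text{for all unit }\lambda\ge0 .
\]
No hyperplane then strictly separates the compact convex set $\{s+Bx-Az:\|z\|\le R\}$ from the non-negative orthant. Hence there is a feasible $z''$ with $\|z''\|\le1$.

\emph{The optimum.} On the feasible set, the objective differs by a constant from the inner product of $y$ with the slack vector. Since $y^\top s=0$, comparison with $z''$ gives
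\[
y^\top s'\le\|y\|(\|Bx\|+\|A\|)\le\CC m
\]
outside an event of probability $O(m^{-3})$. Also, $\min_{i\in I}y_i\ge m^{-4}$ outside an event of probability at most $m^{-3}$. By \cite{SST}, $P(\|G_m^{-1}\|\ge\theta)\le2.35\sqrt m/\theta$, so $\|A_I^{-1}\|\le m^4$ outside an event of probability $O(m^{-3})$. On the remaining event, $\|s'_I\|\le\CC m^5$ and
\[
\|z(x)\|=\|A_I^{-1}(B_Ix-s'_I)\|\le\CC m^9\le m^{10}. \tag*{\qedsymbol}
\]

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:linear}.}
Divide $[1,2]^p$ into cubes of side $\delta$ with lower corners $x_j$. Fix a smooth non-zero $\psi\ge0$ supported in $(0,1)^p$, and put $\psi_j(x)=\delta^H\psi((x-x_j)/\delta)$.

\emph{Independent bumps.} Let $f$ be smooth and compactly supported, with $f(0)=0$. By the spectral representation of $W$, its squared Cameron--Martin norm is at most $\CC\int|\hat f(\lambda)|^2\|\lambda\|^{2H+p}\,d\lambda$. For $f=\sum_j\alpha_j\psi_j$, disjointness of the supports gives
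\[
\|f\|_{L^2}^2\le\CC\delta^{2H+p}\|\alpha\|^2,\qquad
\|\nabla^{p+1}f\|_{L^2}^2\le\CC\delta^{2H+p-2(p+1)}\|\alpha\|^2 .
\]
H\"older's inequality in Fourier space bounds the squared Cameron--Martin norm by $\CC\|\alpha\|^2$. Rescale $\psi$ so that this constant is one. Then $\sum_j\psi_j\otimes\psi_j$ is dominated by the covariance of $W$. On an enlarged space we can therefore write
\[
W=W_0+\sum_j\xi_j\psi_j ,
\]
where the $\xi_j$ are independent standard normals, independent of $W_0$, and everything is jointly Gaussian with $\bar w$.

Reveal $W_0$ and $\bar w-\EE[\bar w\mid\xi]$, which are jointly independent of $\xi$. Each measurement becomes a linear measurement of $\xi$. Up to a known constant, the target is $\sum_jF_j(\xi_j)$, where $F_j(\xi_j)$ is the violating mass in cube $j$. Each $F_j$ is known, non-decreasing, and takes values in $[0,\delta^p]$.

Let $\Pi$ project onto the span of the measured directions. The posterior law of $\xi$ is $\CN(\Pi\xi,\Id-\Pi)$, and $\EE\|\Pi\xi\|^2=\EE\tr\Pi\le k$. Call $j$ \emph{open} if $\Pi_{jj}\le1/2$ and $|(\Pi\xi)_j|\le1$. The expected number of indices that are not open is at most $3k$.

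\emph{Posterior variance.} For open $j$, let $g_j$ be the residual of $F_j(\xi_j)$ after affine regression on $\xi_j$ under the posterior. Its Hermite expansion starts at degree two. Hence, for any square-integrable $F$,
\[
|\Cov(F(\xi_i),g_j)|\le R_{ij}^2\bigl(\Var F(\xi_i)\,\Var g_j\bigr)^{1/2},
\]
where $R_{ij}$ is the posterior correlation of $\xi_i$ and $\xi_j$, taken as zero if $\Pi_{ii}=1$. Since $\sum_{j\ne i}\Pi_{ij}^2=\Pi_{ii}(1-\Pi_{ii})$, the sum of $R_{ij}^2$ over open $j\ne i$ is at most $2\Pi_{ii}$. With $g=\sum_{j\text{ open}}g_j$, the posterior variance therefore satisfies
\begin{equation}\label{eq:post}
\Var\nu_\infty(t)\ge2\Cov(\nu_\infty(t),g)-\Var g\ge\sum_{j\text{ open}}\Var g_j-6\delta^{2p}\tr\Pi .
\end{equation}

\emph{Cubes near the violation boundary.} Call $j$ \emph{active} if $|W_0-t|\le L\delta^H$ throughout cube $j$, for a large constant $L$. The variance of $W(x_j)$ lies in $[1,\CC]$, so $|W(x_j)-t|\le\delta^H$ has probability at least $\cc\delta^H$.

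On cube $j$, consider the field $W_0(x)-W(x_j)$. By self-similarity, its expected supremum norm is $O(\delta^H)$, and so are its regression coefficients on $W(x_j)$. Its expected supremum norm thus remains $O(\delta^H)$ given any value of $W(x_j)$ in $[t-1,t+1]$. By Markov's inequality, $j$ is active with probability at least $\cc\delta^H$. The expected number of active indices is at least $\cc\delta^{H-p}$.

For active $j$, the function $\delta^{-p}F_j$ is non-decreasing and takes values in $[0,1]$. It increases by at least $\cc$ on a fixed interval $[-L',L']$, because $L'\psi>L$ on a fixed ball once $L'$ is large. Such functions are at distance at least $\cc$ from the affine functions in $L^2(\CN(\mu,v))$, uniformly in $|\mu|\le1$ and $v\in[1/2,1]$. Otherwise, Helly's selection theorem would give a bounded, non-constant, monotone function that is affine almost everywhere on $\RR$, which is impossible.

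Thus $\Var g_j\ge\cc\delta^{2p}$ whenever $j$ is open and active. The expected number of such indices is at least $\cc\delta^{H-p}-3k$. The mean squared error is at least the expected posterior variance, so taking expectations in \eqref{eq:post} proves the lemma. \qed

\end{document}
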